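# Stabilization of singularly perturbed linear switched systems by exchanging slow and fast variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchanging the slow and fast variables of a linear system can destroy its stability, and dwell-time conditions have been designed to prevent this. We ask when such exchanges can create stability. The state matrix is fixed, there are no impulses, and the switching signal only selects which variables of a given block are fast. The block is assumed irreducible, with stable slow and fast dynamics in each mode. The other variables form a plant, assumed stabilizable, detectable and such that the state matrix is nonsingular. We prove an alternative. If the fast dynamics of the block share an invariant norm ball or an invariant proper cone, some first-order plant cannot be stabilized by any signal. Otherwise the block is *universal*: every plant is stabilized, for small values of the time-scale parameter $\varepsilon$, by some periodic signal with dwell-time of order $\varepsilon$. A block of two variables is universal exactly when switching can destabilize it, and the order $\varepsilon$ cannot then be improved for all plants. For three variables this equivalence fails.

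**Index Terms.** Stabilization, singular perturbation, switched systems, invariant cones, dwell-time.

## I. Introduction

The stability of a linear system with two time-scales can be deduced from that of its slow and fast parts [2]. This principle fails under switching: both parts may be stable while a rapid switching signal destabilizes the whole [3]. Bounds on the resulting growth rate are given in [4].

Prompted by a model of a rolling mill, Ben Rejeb, Morărescu, Girard and Daafouz [1] studied systems in which a switch also changes *which* variables are fast. Such an exchange appears as a jump in the reduced order system, even when the state is continuous. When the gain $\gamma_{11}$ of these jumps exceeds one, they guarantee stability by a dwell-time $\ln(\gamma_{11})/\lambda_s+\mathcal O(\varepsilon)$, where $\lambda_s$ is a slow decay rate. Haidar, Chitour, Daafouz, Mason and Sigalotti [5] have since bounded the maximal Lyapunov exponent of these systems, and identified its limit under a fixed dwell-time.

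In [1], [5] the exchanges are a disturbance. They can also be a decision, for instance when one fast processor is shared between several loops. Suppose that no coefficient of a system can be modified, and that we may only choose which variables of a small block are fast. Can this choice stabilize the rest of the system? Which blocks can do so whatever they are connected to?

We answer the second question for irreducible blocks that satisfy the stability assumption of [1]. Our contributions are:

- a necessary and sufficient condition for a block to stabilize, for small $\varepsilon$, every plant that meets three evident necessary conditions;
- for two variables, the equivalence of this condition with $\gamma_{11}>1$, and for three variables, a block that can be destabilized but does not meet the condition;
- for two variables, a proof that some plants require dwell-times of order $\varepsilon$, and the exact dwell-time threshold for weakly coupled first-order plants.

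Thus the pairs of variables that need a dwell-time are precisely those that can stabilize every such plant.

Our setting differs from earlier work on stabilization in several ways. Fisher and Fuller [6] stabilize a matrix by *constant* time-scales, under sign conditions on nested principal minors. The standard design of switching laws starts from a Hurwitz convex combination of the modes [7]. We stabilize systems for which neither such a scaling nor such a combination exists, including some whose reduced order system cannot be stabilized. In Brockett's problem [8] and in periodic control of finite [9], [10] or compact [11] families of plants, the designer chooses gains of either sign. Here only the switching signal is free.

We borrow three ideas. We enlarge the set of available transition matrices by taking limits, as in the saturation method of [12]. We let a memory alternately measure and actuate, as in [10], [11]. We obtain rank-one limits by a variant of the Zariski closure argument of [13]. Invariant convex sets are known obstructions to the controllability of bilinear systems, although their absence does not imply controllability [14]. For the present problem they turn out to be the only obstruction.

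Section II states the problem and Section III studies the block alone. Section IV contains the main results, which are extended in Section V. Section VI treats blocks of two variables and gives examples. The longer proofs are in the Appendix.

### Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $I$ is an identity matrix and $e_j$ is the $j$-th basis vector. A cone is *proper* if it is closed, convex, contains no line and has nonempty interior. A matrix is *irreducible* if its directed graph is strongly connected. It is Hurwitz (Schur) if its eigenvalues have negative real parts (moduli less than one).

## II. Problem formulation

Fix integers $1\le n_z<m$. Let $E^i$, $i\in\mathcal I$, be all the $m\times m$ diagonal matrices having $n_z$ diagonal entries equal to $1$ and the others equal to $0$. For $\varepsilon\in(0,1)$ let $D^i=I-(1-\varepsilon)E^i$. We consider

$$
\begin{pmatrix}D^{\sigma_k}\dot\xi\\ \dot\zeta\end{pmatrix}=\mathbf A\begin{pmatrix}\xi\\ \zeta\end{pmatrix},\qquad 
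\mathbf A=\begin{pmatrix}C&H\\ G&F\end{pmatrix},\qquad t\in[t_k,t_{k+1}), \tag{1}
$$

where $\xi\in\mathbb R^m$, $\zeta\in\mathbb R^p$, $\sigma_k\in\mathcal I$ and $0=t_0<t_1<\cdots$ is unbounded. This is the model of [1] with one state matrix and no impulses. In mode $i$ the components of $\xi$ selected by $E^i$ are fast, and $\zeta$ is always slow.

We call $C$ the *block* and $(F,G,H)$ the *plant*. The *block alone* is the system $D^{\sigma_k}\dot\xi=C\xi$. A signal has *dwell-time* $\tau$ if $t_{k+1}-t_k\ge\tau$ for all $k$. It is *stabilizing* if all solutions of (1) tend to zero.

**Assumption 1.** For each $i\in\mathcal I$, the principal submatrix of $C$ on the fast variables and its Schur complement in $C$ are Hurwitz.

**Assumption 2.** $C$ is irreducible.

Assumption 1 is the standing assumption of [1], imposed on the block only. It implies that $C$ is nonsingular, and that $(D^i)^{-1}C$ is Hurwitz for small $\varepsilon$ [2].

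### A. Admissible plants

A plant is *admissible* if $\mathbf A$ is nonsingular, $(F,G)$ is stabilizable and $(H,F)$ is detectable. These conditions are necessary for a stabilizing signal to exist. Indeed, a vector of $\ker\mathbf A$ is an equilibrium of every mode, and an uncontrollable or unobservable mode of $F$ is unaffected by the signal. A plant is *minimal* if it is controllable and observable.

The block is **universal** if every admissible plant, of any order $p$, has a stabilizing signal for each sufficiently small $\varepsilon$.

*Remark 1.* Assumption 2 excludes no universal block. Suppose that a proper subset $J$ of the components of $\xi$ is not influenced by the others. Take $F=1$, $G\neq0$ supported on $J$, and $H\ne0$ supported outside $J$. This plant is admissible, but $\xi_J(0)=0$ gives $\zeta(t)=e^t\zeta(0)$.

### B. Change of variable

Set
$$L=C^{-1}H,\quad y=\xi+L\zeta,\quad F_0=F-GL,\quad H_0=LF_0,\quad N^i=E^iC.$$
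In mode $i$, system (1) becomes
$$\dot y=(D^i)^{-1}Cy+L\dot\zeta,\qquad \dot\zeta=Gy+F_0\zeta. \tag{2}$$
Its state matrix is
$$\frac1\varepsilon\begin{pmatrix}N^i&0\\0&0\end{pmatrix}+B^i,\qquad B^i=\begin{pmatrix}C-N^i+LG&H_0\\ G&F_0\end{pmatrix}. \tag{3}$$
We have $\det\mathbf A=\det C\det F_0$. For an admissible plant, the Hautus test therefore shows that $(F_0,G,H_0)$ has the same uncontrollable and unobservable modes as $(F,G,H)$.

By Assumption 1, $e^{sN^i}$ converges exponentially, as $s\to\infty$, to the projection $\Pi^i$ onto $\ker N^i$ along the range of $E^i$. For an $m\times m$ matrix $M$ we write $\hat M=\operatorname{diag}(M,I_p)$.

In these variables the reduced order system of [1] evolves on the range of $\hat\Pi^i$. Its flow matrix $A_0^i$ is the restriction of $\hat\Pi^iB^i$ to this range. At a switch to mode $i'$ its state is multiplied by $\hat\Pi^{i'}$.

## III. Preliminaries

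This section concerns the block alone, and its proofs are in the Appendix. The central object is the semigroup of the fast dynamics,
$$\mathcal S=\{e^{s_nN^{i_n}}\cdots e^{s_1N^{i_1}}:\ n\ge1,\ s_j\ge0,\ i_j\in\mathcal I\}.$$
It is connected and does not depend on $\varepsilon$ or on the plant. We denote its closure by $\bar{\mathcal S}$. It is bounded exactly when it leaves the unit ball of some norm invariant.

**Proposition 1.** *Under Assumptions 1 and 2:*

*(a) $e^{t\Delta C}\in\bar{\mathcal S}$ for $t\ge0$ and every nonnegative combination $\Delta$ of the $E^i$. The zero matrix and all forward transition matrices of the block alone belong to $\bar{\mathcal S}$.*

*(b) $\mathcal S$ spans $\mathbb R^{m\times m}$.*

*(c) The ranges of the $\Pi^i$ span $\mathbb R^m$, and so do the ranges of their transposes.*

*(d) If $\mathcal S$ is bounded, the solutions of the block alone are bounded for all signals and all $\varepsilon$. Otherwise, for each small $\varepsilon$, some periodic signal makes the block alone exponentially unstable.*

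**Proposition 2.** *Under Assumptions 1 and 2, suppose that $\mathcal S$ has an invariant proper cone. Then $-\Sigma C^{-1}\Sigma$ has nonnegative entries for some diagonal matrix $\Sigma$ with diagonal entries $\pm1$.*

Proposition 2 gives a simple way to verify the second half of the following condition.

**Assumption 3.** $\mathcal S$ is unbounded and has no invariant proper cone.

**Proposition 3.** *Under Assumptions 1–3:*

*(a) $\{\nu^\top Mw: M\in\mathcal S\}=\mathbb R$ for all nonzero $\nu,w\in\mathbb R^m$.*

*(b) There exist $q,r\in\mathbb R^m$ with $r^\top q=1$ such that $\theta qr^\top\in\bar{\mathcal S}$ for every $\theta\in\mathbb R$.*

So the block contains a scalar memory $r^\top y$, which rapid exchanges can multiply by any real number.

## IV. Stabilizability analysis

Fix a compact set $\mathcal P$ of plants of order $p$. The matrices below are continuous functions on $\mathcal P$, and all limits and error terms are uniform on $\mathcal P$.

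We say that $\Psi$ is *attainable in time* $T\ge0$ if for every $\delta>0$ there exist $\vartheta,\varepsilon_0>0$ with the following property. For each $\varepsilon<\varepsilon_0$ there is one signal with dwell-time $\vartheta\varepsilon$, on an interval whose length is within $\delta$ of $T$, for which the transition matrix of (2) is within $\delta$ of $\Psi$ for all plants in $\mathcal P$.

Products of attainable matrices are attainable, and their times add. A uniform limit of attainable matrices whose times converge is attainable in the limiting time.

**Lemma 4.** *Under Assumption 1, $\hat M$ is attainable in time $0$ for all $M\in\bar{\mathcal S}$, and*
$$\Psi^i(t)=\exp(t\hat\Pi^iB^i\hat\Pi^i)\,\hat\Pi^i$$
*is attainable in time $t>0$.*

*Proof.* By (3), the transition matrix of mode $i$ over a time $\varepsilon s$ tends to $\operatorname{diag}(e^{sN^i},I)$. Products and limits give the first claim.

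The second claim is Tikhonov's approximation, whose uniformity we check. Let $\Phi(t)$ be the transition matrix of mode $i$. Since $e^{sN^i}$ is bounded, variation of constants and Gronwall's inequality bound $\Phi$ on bounded intervals, uniformly in $\varepsilon$. The same formula then gives $(I-\hat\Pi^i)\Phi(t)=\mathcal O(e^{-\lambda t/\varepsilon}+\varepsilon)$ for some $\lambda>0$. Finally,
$$\tfrac{d}{dt}\hat\Pi^i\Phi=\hat\Pi^iB^i\hat\Pi^i\Phi+\hat\Pi^iB^i(I-\hat\Pi^i)\Phi,$$
and the norm of the last term has integral $\mathcal O(\varepsilon)$. Hence $\Phi(t)\to\Psi^i(t)$. ∎

Let $q,r$ be as in Proposition 3. To a square matrix $Z$ of size $1+p$ we associate
$$[Z]=\operatorname{diag}(q,I)\,Z\operatorname{diag}(r^\top,I).$$
Then $[Z][Z']=[ZZ']$, and we call $Z$ attainable when $[Z]$ is. The following operations scale the memory, write it into the plant, and read the plant into it:
$$Z_{\rm sc}(\theta)=\begin{pmatrix}\theta&0\\0&I\end{pmatrix},\quad Z_{\rm wr}(u)=\begin{pmatrix}1&0\\u&I\end{pmatrix},\quad Z_{\rm rd}(v)=\begin{pmatrix}1&v^\top\\0&I\end{pmatrix}.$$
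By Proposition 3 and Lemma 4, every $Z_{\rm sc}(\theta)$ is attainable in time $0$.

**Lemma 5.** *Under Assumptions 1–3, there is a continuous $\omega:\mathcal P\to\mathbb R$ such that, with $\tilde F=F_0-\omega I$:*

*(a) $Z_{\rm fl}(T)=\operatorname{diag}(e^{T\omega},e^{TF_0})$ is attainable in time $T>0$.*

*(b) $Z_{\rm wr}(\tilde F^jG\alpha)$ and $Z_{\rm rd}((H_0\tilde F^j)^\top\beta)$ are attainable in time $0$, for all $j\ge0$ and all constant $\alpha,\beta\in\mathbb R^m$.*

*Proof.* For $M_1,M_2\in\mathcal S$ put $\alpha=\Pi^iM_1q$ and $\beta^\top=r^\top M_2\Pi^i$. Then $\beta^\top\alpha=r^\top M_2\alpha=\beta^\top M_1q$. By Proposition 3(a), any nonzero $\alpha$ of this form can be paired with a $\beta$ such that $\beta^\top\alpha=1$, and conversely.

For such a pair, $[I]\hat M_2\Psi^i(t)\hat M_1[I]=[Z(t)]$ is attainable in time $t$, where
$$Z(t)=I+t\begin{pmatrix}\beta^\top(C-N^i+LG)\alpha&\beta^\top H_0\\ G\alpha&F_0\end{pmatrix}+\mathcal O(t^2). \tag{4}$$

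Fix one pair and let $\omega=\beta^\top(C-N^i+LG)\alpha$. Reversing the sign of the memory cancels the off-diagonal terms:
$$(Z_{\rm sc}(-1)Z(t))^2=I+2t\operatorname{diag}(\omega,F_0)+\mathcal O(t^2).$$
Take $t=T/(2n)$, raise to the power $n$, and let $n\to\infty$. This proves (a).

For any pair and any real $s\ne0$, (4) gives, as $t\to0$,
$$Z_{\rm sc}(t/s)Z(t)Z_{\rm sc}(s/t)\to Z_{\rm wr}(sG\alpha),\qquad Z_{\rm sc}(s/t)Z(t)Z_{\rm sc}(t/s)\to Z_{\rm rd}(sH_0^\top\beta).$$
By Proposition 1(b),(c), the vectors $\alpha$ so obtained span $\mathbb R^m$, and so do the vectors $\beta$. Composing two writes, or two reads, adds their arguments. This proves (b) for $j=0$.

Induction on $j$ now follows from the limits, as $t\to0$,
$$Z_{\rm wr}(-u/t)Z_{\rm fl}(t)Z_{\rm wr}(u/t)\to Z_{\rm wr}(\tilde Fu),\qquad Z_{\rm rd}(v/t)Z_{\rm fl}(t)Z_{\rm rd}(-v/t)\to Z_{\rm rd}(\tilde F^\top v).\quad∎$$

Introduce the Gramians
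$$W_c=\sum_{j=0}^{p-1}\tilde F^jG(\tilde F^jG)^\top,\qquad W_o=\sum_{j=0}^{p-1}(H_0\tilde F^j)^\top H_0\tilde F^j. \tag{5}$$

**Lemma 6.** *Under Assumptions 1–3, $\operatorname{diag}(0,\exp(F_0-kW_cW_o))$ is attainable in time $1$ for every $k>0$.*

*Proof.* Let $u$ be a column of some $\tilde F^jG$ and $v$ a column of some $(H_0\tilde F^{l})^\top$, with $j,l<p$. For all real $s$, the matrix
$$Z_{\rm sc}(0)Z_{\rm wr}(su)Z_{\rm rd}(v)Z_{\rm sc}(0)=\operatorname{diag}(0,I+suv^\top)$$
is attainable in time $0$. Moreover,
$$(I+suv^\top)(I-suv^\top)=I-s^2uu^\top vv^\top.$$
The product of these matrices over all pairs of columns is $I-s^2W_cW_o+\mathcal O(s^4)$. Take $s^2=k/n$, multiply by $Z_{\rm fl}(1/n)$, raise to the power $n$, and let $n\to\infty$. ∎

**Lemma 7.** *For an admissible plant, $F_0-kW_cW_o$ is Hurwitz for all large $k$. If all plants in $\mathcal P$ are admissible and minimal, its spectral abscissa tends to $-\infty$ uniformly on $\mathcal P$.*

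*Proof.* The spaces $\mathcal C=\operatorname{range}W_c$ and $\mathcal N=\ker W_o$ are the controllable and unobservable subspaces of $(F_0,G,H_0)$. Both are invariant under $F_0$ and $W_cW_o$. On $\mathcal C\cap\mathcal N$ and on $\mathbb R^p/\mathcal C$, the matrix $W_cW_o$ induces zero, and $F_0$ induces Hurwitz maps by admissibility.

It remains to consider $\mathcal C/(\mathcal C\cap\mathcal N)$. On this space $V=\zeta^\top W_o\zeta$ is positive definite, and along $\dot\zeta=(F_0-kW_cW_o)\zeta$ we have
$$\dot V=2\zeta^\top W_oF_0\zeta-2k\,\zeta^\top W_oW_cW_o\zeta.$$
The form $\zeta^\top W_oW_cW_o\zeta$ is also positive definite on the quotient. Indeed, if it vanishes at $\zeta\in\mathcal C$, then $W_o\zeta\perp\mathcal C$, so $V=0$. Hence, for any $\lambda>0$, we have $\dot V\le-2\lambda V$ when $k$ is large.

For a compact set of minimal admissible plants, the quotient is $\mathbb R^p$ and both forms are uniformly positive definite. ∎

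We now distinguish three cases. The proofs of Theorems 8–10 are in the Appendix.

### A. Case 1: $\mathcal S$ is bounded

**Theorem 8.** *Under Assumptions 1 and 2, let $\Gamma=\sup_{M\in\mathcal S}\|M\|<\infty$. If $p=1$ and $F_0>\Gamma\|G\|\|L\|$, then (1) has an exponentially growing solution for every signal and every $\varepsilon\in(0,1)$.*

### B. Case 2: $\mathcal S$ is unbounded and has an invariant cone

**Theorem 9.** *Under Assumptions 1 and 2, let $K$ be an invariant proper cone of $\mathcal S$. Suppose that $p=1$, $F_0>0$, $L\in K$ and $Gy\ge0$ on $K$. Then (1) has an exponentially growing solution for every signal and every $\varepsilon\in(0,1)$.*

Any triple $(F_0,G,L)$ comes from a plant, namely $H=CL$ and $F=F_0+GL$. In both theorems we may take $G$ and $L$ nonzero, and the plant is then minimal and admissible.

### C. Case 3: $\mathcal S$ is unbounded and has no invariant cone

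**Theorem 10.** *Under Assumptions 1–3, let $\mathcal P$ be a finite set of admissible plants, or a compact set of minimal admissible plants. There exist $\vartheta,\varepsilon^*>0$ such that, for each $\varepsilon<\varepsilon^*$, one periodic signal with dwell-time $\vartheta\varepsilon$ makes (1) exponentially stable for all plants in $\mathcal P$. In the second case any decay rate can be prescribed, with $\vartheta$ and $\varepsilon^*$ depending on it.*

Theorems 8–10 together answer our question.

**Theorem 11.** *Under Assumptions 1 and 2, the following are equivalent:*

1. *The block is universal.*
2. *Every minimal admissible plant of order one has a stabilizing signal for some $\varepsilon\in(0,1)$.*
3. *$\mathcal S$ is unbounded and has no invariant proper cone.*

By Propositions 1(d) and 2, a block whose inverse does not have the sign pattern of Proposition 2 is universal if and only if switching can destabilize it.

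**Table I.** The three cases, under Assumptions 1 and 2.

| Semigroup $\mathcal S$ | Block alone | Admissible plants | For $m=2$ |
|---|---|---|---|
| bounded | bounded under all signals | some cannot be stabilized | $\gamma_{11}\le1$ |
| unbounded, invariant cone | can be destabilized | some cannot be stabilized | does not occur |
| unbounded, no invariant cone | can be destabilized | each can be stabilized for small $\varepsilon$ | $\gamma_{11}>1$ |

## V. Extension to varying numbers of variables

The proofs of Theorems 8–11 use only three properties of the family $(E^i)$:

- $I$ is a nonnegative combination of the $E^i$;
- the $E^i$ span the diagonal matrices;
- each variable is slow in some mode.

These theorems therefore hold for any family of diagonal zero-one matrices with these properties. In particular, the number of fast variables may depend on the mode.

The plants in Theorem 10 may also have finitely many different orders. It suffices to define attainability on the disjoint union of the corresponding compact sets, and to replace $p$ in the sums (5) by the largest order.

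## VI. Illustration on scalar fast and slow dynamics

### A. Dwell-time analysis

Let $m=2$ and $C=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, with $\xi_i$ slow in mode $i$. Assumptions 1 and 2 read $a,d<0$, $ad>bc$ and $bc\ne0$. The slow decay rates and the optimized jump gain of [1, Section VI] are
$$\lambda_1=\frac{bc}{d}-a,\qquad \lambda_2=\frac{bc}{a}-d,\qquad \gamma_{11}=\sqrt{\frac{|bc|}{ad}}.$$

**Proposition 12.** *Under Assumptions 1 and 2, a block of two variables is universal if and only if $\gamma_{11}>1$. This holds if and only if switching can destabilize the block alone.*

*Proof.* We have
$$\Pi^1=\begin{pmatrix}1&0\\-c/d&0\end{pmatrix},\qquad \Pi^2=\begin{pmatrix}0&-b/a\\0&1\end{pmatrix},$$
and $\Pi^2\Pi^1$ has eigenvalues $0$ and $bc/(ad)$. Since $n_z=1$, each $e^{sN^i}$ is a convex combination of $I$ and $\Pi^i$.

If $\gamma_{11}\le1$, the products of the two projections are bounded, hence so is $\mathcal S$.

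If $\gamma_{11}>1$, then $ad>bc$ forces $bc/(ad)=-\gamma_{11}^2<-1$, so $\mathcal S$ is unbounded. A matrix with an invariant proper cone has its spectral radius as an eigenvalue [15]. This fails for $\Pi^2\Pi^1\in\bar{\mathcal S}$. Theorem 11 and Proposition 1(d) conclude the proof. ∎

The next result shows that the order $\varepsilon$ in Theorem 10 is optimal.

**Theorem 13.** *Under Assumptions 1 and 2, let $m=2$ and $\gamma_{11}>1$. Consider a plant such that $\operatorname{tr}A_0^1>0$ and $\operatorname{tr}A_0^2>0$. There exist $\vartheta',\varepsilon'>0$ such that, for $\varepsilon<\varepsilon'$, no signal with dwell-time $\vartheta'\varepsilon$ is stabilizing.*

For such a plant the reduced order system cannot be stabilized, since its flows and each pair of successive jumps expand volume. Yet (1) can be stabilized if the plant is admissible. This reverses the phenomenon found in [3].

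Mildly unstable plants need not require such rapid switching.

**Theorem 14.** *Under Assumptions 1 and 2, let $m=2$ and $\gamma_{11}>1$. Consider the first-order plants $(f,\kappa G,\kappa H)$, where $f>0$ and $G,H\neq0$ are fixed. Let $\tau>0$ and*
$$\tau_f=\frac{2\ln\gamma_{11}}{\lambda_1+\lambda_2+2f}.$$
*For every sufficiently small $\kappa>0$:*

*(a) If $\tau<\tau_f$ and $f<\max(\lambda_1,\lambda_2)$, there is a periodic signal with dwell-time $\tau$, independent of $\varepsilon$, that is stabilizing for all small $\varepsilon$.*

*(b) If $\tau>\tau_f$ or $f>\max(\lambda_1,\lambda_2)$, then for all small $\varepsilon$ no signal with dwell-time $\tau$ is stabilizing.*

As $f\to0$, the threshold tends to $2\ln\gamma_{11}/(\lambda_1+\lambda_2)$. This is the minimum dwell-time of the reduced block alone, because a cycle with durations $s_1,s_2$ multiplies its state by $-\gamma_{11}^2e^{-\lambda_1s_1-\lambda_2s_2}$. When $\lambda_1=\lambda_2$ it is the constant $\ln(\gamma_{11})/\lambda_s$ of [1].

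### B. Examples

*A universal pair.* Let
$$\mathbf A=\begin{pmatrix}-1&-2&h\\2&-1&0\\g&0&f\end{pmatrix},\qquad m=2.$$
Here $\gamma_{11}=2$, $\lambda_1=\lambda_2=5$ and $\det\mathbf A=5f+gh$. The traces of the reduced matrices are $f-5$ and $f-5+gh$.

Take $7\le f\le10$ and $\frac12\le|g|,|h|\le1$. For every positive diagonal $\Delta$, the matrix $\Delta\mathbf A$ has positive determinant and odd size, hence a positive eigenvalue. All constant time-scales and all convex combinations of the modes are therefore unstable. By Theorem 10, for small $\varepsilon$ one periodic signal stabilizes the whole family. By Theorem 13, its dwell-time must be $\mathcal O(\varepsilon)$.

For $f=1$ and $g=h$ small, Theorem 14 gives instead the threshold $\tau_f=(\ln2)/6$.

*Case 2 occurs for three variables.* Let $n_z=1$, number the modes now by their fast variable, and take
$$C=\begin{pmatrix}-10&11&-1\\9&-10&1\\8&-7&-1-\eta\end{pmatrix},\qquad \eta>0 \text{ small}.$$
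The principal minors of order two are $1$, $18+10\eta$ and $17+10\eta$, and $\det C=-\eta$. Each Schur complement thus has negative trace and positive determinant, so Assumptions 1 and 2 hold.

Put $\theta=1/(1+\eta)$. On the plane $\operatorname{range}\Pi^1$, the product $\Pi^1\Pi^2\Pi^3\Pi^2\Pi^1\Pi^3$ has trace $0.99+0.025\theta+0.5394\theta^2$ and determinant $0.5544\theta^2$, these values being exact. Its characteristic polynomial at $1$ equals $(1-\theta)(2-3\theta)/200$, which is negative for $0<\eta<1/2$. So it has an eigenvalue larger than one, and $\mathcal S$ is unbounded.

To construct a cone, first set $\eta=0$. All three projections then fix $\mathbf 1=(1,1,1)^\top$. The range of $\Pi^j$ is spanned by $\mathbf 1$ and $w_j$, where
$$w_1=100(-1,0,10)^\top,\quad w_2=111(0,1,10)^\top,\quad w_3=120(1,0,8)^\top.$$
Modulo multiples of $\mathbf 1$,
$$
\begin{aligned}
\Pi^2w_1&=\tfrac{110}{111}w_2,&\quad \Pi^1w_2&=\tfrac{999}{1000}w_1,&\quad \Pi^1w_3&=\tfrac{96}{100}w_1,\\
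\Pi^3w_1&=-\tfrac{100}{120}w_3,& \Pi^3w_2&=-\tfrac{111}{120}w_3,& \Pi^2w_3&=\tfrac{84}{111}w_2.
\end{aligned}
$$
All six coefficients have modulus less than one. Hence, for a small fixed $\delta>0$ and $i\ne j$, the vectors $\Pi^j(\mathbf 1\pm\delta w_i)$ have positive coordinates in the basis $\mathbf 1\pm\delta w_j$.

For small $\eta>0$ put $g_j^\pm=\Pi^j(\mathbf 1\pm\delta w_j)$. By continuity, $\Pi^jg_i^\pm$ has positive coordinates in the basis $g_j^\pm$ of $\operatorname{range}\Pi^j$ for $i\neq j$. The six vectors $g_j^\pm$ have positive entries and span $\mathbb R^3$. They generate a proper cone that is invariant under each $\Pi^j$, hence under $\mathcal S$. This block can be destabilized but is not universal.

## VII. Conclusion

For irreducible blocks with stable slow and fast dynamics, we have characterized when the choice of the fast variables suffices to stabilize every admissible plant. The only obstructions are an invariant ball and an invariant cone. For two variables, the condition $\gamma_{11}>1$ that calls for a dwell-time is exactly the condition for universality.

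The construction uses nested limits and gives no useful estimate of $\varepsilon^*$ or of the overshoot. For blocks that are not universal, we have not determined which particular plants can be stabilized.

## Appendix

**Proof of Proposition 1.** (a) The first claim is the Lie–Trotter formula. The sum of the $E^i$ is a positive multiple of $I$, so the claim applies to $(D^i)^{-1}=I+(\varepsilon^{-1}-1)E^i$. This covers the transition matrices. Since $(D^i)^{-1}C$ is Hurwitz for small $\varepsilon$, we also get $0\in\bar{\mathcal S}$.

(b) The span of $\mathcal S$ is a closed algebra, so it contains each $N^i$. The $E^i$ span the diagonal matrices, since their differences include all $e_je_j^\top-e_le_l^\top$. The algebra thus contains each $e_je_j^\top C$. Now $(e_je_j^\top C)(e_le_k^\top C)=C_{jl}\,e_je_k^\top C$. By irreducibility the algebra contains every $e_je_k^\top C$, and these matrices form a basis.

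(c) The range of $\Pi^i$ is $C^{-1}\ker E^i$ and that of its transpose is $\ker E^i$. Each variable is slow in some mode.

(d) The bounded case follows from (a). Suppose that $\mathcal S$ is unbounded, and take a basis $(M_j)$ of $\mathbb R^{m\times m}$ in $\mathcal S$. Some function $M\mapsto\operatorname{tr}(M_jM)$ is unbounded on $\mathcal S$, so some element of $\mathcal S$ has spectral radius larger than one. Run its factors periodically, with their durations multiplied by $\varepsilon$. The monodromy matrix tends to this element. ∎

**Proof of Proposition 2.** Let $K$ be the cone, and let $\Delta$ range over the convex set of nonsingular nonnegative combinations of the $E^i$. By Proposition 1(a), $e^{t\Delta C}K\subset K$ for all $t\ge0$. This property implies that the spectral abscissa of $\Delta C$ is an eigenvalue [16], so it is never zero. It is negative for $\Delta=(D^i)^{-1}$ with $\varepsilon$ small, hence for all $\Delta$ by continuity. Therefore
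$$-C^{-1}\Delta^{-1}=\int_0^\infty e^{t\Delta C}dt$$
maps $K$ into $K$.

The matrix $I-e_je_j^\top$ is a positive multiple of the sum of those $E^i$ in which variable $j$ is slow. We may thus take $\Delta=I-e_je_j^\top+\delta I$, for which $\delta\Delta^{-1}\to e_je_j^\top$ as $\delta\to0$. We obtain $-y_jC^{-1}e_j\in K$ for all $y\in K$.

Since $K$ contains no line, there is a sign $\Sigma_{jj}$ with $\Sigma_{jj}y_j\ge0$ on $K$. Since $K$ has interior points, $-\Sigma_{jj}C^{-1}e_j\in K$. These two facts give the result. ∎

**Proof of Proposition 3.** (a) By Proposition 1(b), the only invariant subspaces of $\mathcal S$ are $\{0\}$ and $\mathbb R^m$. The vectors with bounded orbit form an invariant subspace, which must be $\{0\}$ because $\mathcal S$ is unbounded.

The closed convex hull $\Omega$ of $\mathcal Sw$ is therefore unbounded and invariant. Its recession cone $K$ is nonzero, closed, convex and invariant. The subspaces $K-K$ and $K\cap(-K)$ are invariant, so $K$ is either proper or equal to $\mathbb R^m$. Assumption 3 gives $\Omega=\mathbb R^m$. Hence $\nu^\top Mw$ is unbounded above and below on the connected set $\mathcal S$.

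(b) *Step 1: a conformal structure.* Let $\mathcal T$ be the closure of the set of nonnegative multiples of elements of $\mathcal S$. It is a semigroup. Let $\rho$ be the least rank of its nonzero elements, and factor one such element as $UV$, with $U\in\mathbb R^{m\times\rho}$ and $V\in\mathbb R^{\rho\times m}$.

The closure $\mathcal G$ of $V\mathcal TU$ is a semigroup, invariant under positive scaling. For $Y\in\mathcal G$ we have $UYV\in\mathcal T$, so $Y$ is zero or invertible. By compactness, $|\det Y|\ge c_0\|Y\|^\rho$ on $\mathcal G$ for some $c_0>0$.

Thus $\{Y\in\mathcal G:|\det Y|=1\}$ is a compact semigroup of invertible matrices, nonempty by Proposition 1(b). Such a semigroup is a compact group, and it preserves an inner product. After a change of basis in $\mathbb R^\rho$,
$$Y^\top Y=\tfrac1\rho\operatorname{tr}(Y^\top Y)\,I\qquad\text{for } Y=VMU,\ M\in\mathcal S. \tag{6}$$

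*Step 2: $\rho=1$.* Identity (6) is analytic in the durations $s_j$, so it also holds for negative durations. The matrix $N=e_1e_1^\top C$ is a linear combination of the $N^i$. By the Lie–Trotter formula, (6) holds for $M=M_1e^{sN}M_2$ with $M_1,M_2\in\mathcal S$.

We have $e^{sN}=I+\phi N$, where $\phi=\int_0^se^{C_{11}t}dt$ ranges over an interval. So (6) holds on this interval for
$$Y_\phi=Y_0+\phi uv^\top,\qquad u=VM_1e_1,\quad v^\top=e_1^\top CM_2U.$$
By Proposition 1(b) we can choose $M_1,M_2$ with $u,v\ne0$. If $\rho\ge2$, take $v'\perp v$ with $\|v'\|=\|v\|$. Then (6) gives $\|Y_\phi v\|^2=\|Y_\phi v'\|^2=\|Y_0v'\|^2$. The left side is a polynomial of degree two in $\phi$, a contradiction.

*Step 3: removing the scaling.* By Step 2 there are $M_n\in\mathcal S$ with $M_n/\|M_n\|\to q\nu^\top\neq0$. The norm takes every positive value on $\mathcal S$, since $\mathcal S$ is connected and unbounded and $0\in\bar{\mathcal S}$. Choose $M_n'\in\mathcal S$ with $\|M_n'\|=1/\|M_n\|$. Along a subsequence, $M_n'/\|M_n'\|\to X\ne0$.

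Choose $M\in\mathcal S$ with $w^\top=\nu^\top MX\ne0$. Then $M_nMM_n'\to qw^\top$, so $qw^\top\in\bar{\mathcal S}$. By (a) there is $M'\in\mathcal S$ such that $r^\top=w^\top M'$ satisfies $r^\top q=1$, and $qr^\top\in\bar{\mathcal S}$. Finally, for $M''\in\mathcal S$,
$$qr^\top M''qr^\top=(r^\top M''q)\,qr^\top,$$
and the scalar factor takes every real value by (a). ∎

**Proof of Theorems 8 and 9.** Take $y(0)=0$ and $\zeta(0)=1$. By (2) and Proposition 1(a),
$$y(t)=\int_0^t\Phi(t,s)L\,\dot\zeta(s)\,ds,\qquad \Phi(t,s)\in\bar{\mathcal S}.$$
The function $\dot\zeta=Gy+F_0\zeta$ is continuous and is positive at $0$. Suppose that $\dot\zeta\ge0$ on $[0,t]$.

In Theorem 8 we get $\|y(t)\|\le\Gamma\|L\|\zeta(t)$, hence $\dot\zeta(t)\ge(F_0-\Gamma\|G\|\|L\|)\zeta(t)$. In Theorem 9 we get $y(t)\in K$, hence $\dot\zeta(t)\ge F_0\zeta(t)$. In both cases $\dot\zeta$ has no first zero, so the inequality holds for all $t$. ∎

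**Proof of Theorem 10.** By Lemma 7 there exist $k,\lambda>0$ such that
$$\Psi=\operatorname{diag}(0,\exp(F_0-kW_cW_o))$$
has spectral radius less than $e^{-2\lambda}$ on $\mathcal P$. For minimal plants, $\lambda$ is arbitrary. By compactness and continuity of the spectral radius, there is $\delta\in(0,1)$ such that the same bound holds for every matrix within $\delta$ of $\Psi$.

Repeat periodically the signal given by Lemma 6 for this $\delta$. Its period is less than $2$, so all Floquet exponents have real part less than $-\lambda$. ∎

**Proof of Theorem 13.** If a transition matrix $\Phi$ tends to zero, so does $\operatorname{adj}\Phi=(\det\Phi)\Phi^{-1}$. We show that the latter does not.

Let $X_\varepsilon=\operatorname{diag}(N^i,0)+\varepsilon B^i$ and $X'_\varepsilon=(\operatorname{tr}X_\varepsilon)I-X_\varepsilon$. Over a time $\varepsilon s$ in mode $i$, we have $\operatorname{adj}\Phi=e^{sX_\varepsilon'}$. The matrix $X_0'$ has the simple eigenvalue $0$, with spectral projection $Q^i=I-\hat\Pi^i$. Its other eigenvalues equal $\operatorname{tr}N^i<0$. For small $\varepsilon$ the simple eigenvalue becomes
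$$\varepsilon\operatorname{tr}(B^i-Q^iB^i)+\mathcal O(\varepsilon^2)=\varepsilon\operatorname{tr}A_0^i+\mathcal O(\varepsilon^2)>0.$$
This settles eventually constant signals. Integrating the resolvent on a fixed contour around the other eigenvalues also gives
$$\operatorname{adj}\Phi=\chi\,\big(Q^i+\mathcal O(\varepsilon+e^{-\lambda s})\big),$$
with a scalar $\chi\ge1$ and a constant $\lambda>0$.

The matrix $Q^1Q^2$ has rank one and trace $-\gamma_{11}^2$. In a suitable basis it is $\operatorname{diag}(-\gamma_{11}^2,0,\dots,0)$. Right multiplication by any sufficiently close matrix, and by any scalar $\chi\ge1$, preserves the set of row vectors
$$\{(x_1,x'):|x_1|\ge\max(1,\|x'\|)\}.$$
For $\vartheta'$ large and $\varepsilon$ small, this applies to the adjugate of each cycle consisting of mode 1 followed by mode 2. Since $\operatorname{adj}(\Phi'\Phi)=\operatorname{adj}\Phi\operatorname{adj}\Phi'$, the adjugates of successive products of cycles stay away from zero. An initial interval in mode 2 only contributes a fixed invertible factor. ∎

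**Proof of Theorem 14.** (a) By symmetry assume $f<\lambda_1$. Use the slow component of $y$ and $\zeta$ as coordinates for the reduced order system. Then
$$A_0^i=\operatorname{diag}(-\lambda_i,f)+\mathcal O(\kappa),$$
and the jumps are $R_1=\operatorname{diag}(-c/d,1)$ and $R_2=\operatorname{diag}(-b/a,1)$. By Proposition 1(c), for small $\kappa>0$ the upper right entries of $A_0^1,A_0^2$ are not both zero, and neither are the lower left entries.

Let $w$ and $\nu^\top$ be right and left eigenvectors of $A_0^1$ for its positive eigenvalue, chosen close to $e_2$ and $e_2^\top$ and with $\nu^\top w=1$. Define the cycle matrix
$$\Theta(s)=R_2e^{sA_0^2}R_1e^{sA_0^1}.$$
Fix $s_1>\tau_f$. Uniformly on $[\tau,s_1]$,
$$\Theta(s)=\operatorname{diag}\big(-\gamma_{11}^2e^{-(\lambda_1+\lambda_2)s},\,e^{2fs}\big)+\mathcal O(\kappa).$$
For small $\kappa$ it has eigenvalues $\rho_-(s)<0<\rho_+(s)$, with $|\rho_-|>\rho_+$ near $\tau$ and $|\rho_-|<\rho_+$ at $s_1$. Moreover,
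$$\nu^\top\Theta(s)^nw=(1-\chi(s))\rho_+(s)^n+\chi(s)\rho_-(s)^n,\qquad |\chi(s)|<1. \tag{7}$$
Here $\chi=\nu^\top P_-w$, where $P_-$ is the rank-one spectral projection for $\rho_-$. So $\chi(s)=0$ only if $w$ or $\nu^\top$ is an eigenvector of $\Theta(s)$.

We claim that this happens for only finitely many $s\in[\tau,s_1]$. Otherwise, by analyticity, one of the two vectors is an eigenvector for all real $s$. Suppose it is $w$. Since $\Theta(0)=\operatorname{diag}(-\gamma_{11}^2,1)$, the vector $w$ is parallel to $e_2$. Then $e_2$ is an eigenvector of $A_0^1$, $R_1$, $R_2$ and every $\Theta(s)$, hence of $A_0^2$. Both upper right entries vanish, a contradiction. The case of $\nu^\top$ is the same, with the lower left entries.

Choose $s_0\ge\tau$ near $\tau$ with $\chi(s_0)\ne0$. For large $n$ of a suitable parity, (7) is negative at $s_0$ and positive at $s_1$. It therefore vanishes at some $s\in(s_0,s_1)$.

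For these $n$ and $s$, the trace of $e^{tA_0^1}\Theta(s)^n$ tends to zero as $t\to\infty$, because (7) is the coefficient of its growing exponential. Its determinant also tends to zero, because $\operatorname{tr}A_0^1<0$. So it is Schur for some $t\ge\tau$.

Repeat periodically these $n$ cycles followed by mode 1 for time $t$. By the proof of Lemma 4, the monodromy matrix of (2) tends to $\Psi^1(t)(\Psi^2(s)\Psi^1(s))^n$ as $\varepsilon\to0$. This matrix has the same nonzero eigenvalues as $e^{tA_0^1}\Theta(s)^n$, which proves (a).

(b) If $f>\max(\lambda_1,\lambda_2)$, both traces are positive for small $\kappa$, and Theorem 13 applies. Suppose that $\tau>\tau_f$, and choose $0<f'<f''<f$ with
$$\gamma_{11}^2e^{-(\lambda_1+\lambda_2)\tau}<e^{2f'\tau}.$$

The matrix $(D^i)^{-1}C$ has an eigenvalue $-\lambda_i+\mathcal O(\varepsilon)$, with spectral projection $\Pi^i+\mathcal O(\varepsilon)$, and its other eigenvalue tends to $-\infty$. Its exponentials are thus uniformly bounded for $t\ge0$. They equal $e^{-(\lambda_i+\mathcal O(\varepsilon))t}(\Pi^i+o(1))$ uniformly for $t\ge\tau$.

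Choose a norm in which the diagonalizable matrix $\Pi^2\Pi^1$ has induced norm $\gamma_{11}^2$. For small $\varepsilon$, each full cycle of the block alone then has norm at most $e^{2f'\tau}$, and it lasts at least $2\tau$. Hence the transition matrices of the block alone satisfy $\|\Phi(t,s)\|\le c_1e^{f'(t-s)}$, with $c_1$ independent of $\varepsilon$ and of the signal.

Start (1) from $\xi(0)=0$, $\zeta(0)=1$. As long as $\dot\zeta\ge f''\zeta$, we have
$$\|\xi(t)\|\le\kappa c_1\|H\|\int_0^te^{f'(t-s)}\zeta(s)\,ds\le\frac{\kappa c_1\|H\|}{f''-f'}\,\zeta(t).$$
This gives $\dot\zeta\ge(f-c_2\kappa^2)\zeta>f''\zeta$ for small $\kappa$, where $c_2=c_1\|G\|\|H\|/(f''-f')$. By continuity the inequality holds for all time, and $\zeta$ diverges. ∎

## References

[1] J. Ben Rejeb, I.-C. Morărescu, A. Girard and J. Daafouz, "Stability analysis of a general class of singularly perturbed linear hybrid systems," arXiv:1706.04932, 2017.

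[2] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.

[3] I. Malloci, J. Daafouz and C. Iung, "Stabilization of continuous-time singularly perturbed switched systems," in *Proc. IEEE Conf. Decision and Control*, 2009.

[4] Y. Chitour, I. Haidar, P. Mason and M. Sigalotti, "Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems," arXiv:2205.07699, 2022.

[5] I. Haidar, Y. Chitour, J. Daafouz, P. Mason and M. Sigalotti, "Stability criteria for singularly perturbed impulsive linear switched systems," arXiv:2507.02446, 2025.

[6] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[7] M. Wicks, P. Peleties and R. DeCarlo, "Switched controller synthesis for the quadratic stabilisation of a pair of unstable linear systems," *Eur. J. Control*, vol. 4, 1998.

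[8] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[9] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] P. T. Kabamba and C. Yang, "Simultaneous controller design for linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[11] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[12] V. Jurdjevic and I. Kupka, "Control systems subordinated to a group action: accessibility," *J. Differential Equations*, vol. 39, 1981.

[13] I. Ya. Gol'dsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Math. Surveys*, vol. 44, 1989.

[14] O. G. do Rocio, L. A. B. San Martin and A. J. Santana, "Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups," *J. Dyn. Control Syst.*, vol. 12, 2006.

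[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[16] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, 1970.
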